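# Context-Aware Model Predictive Control for Networked Microgrids: Optimal Regret When Context Stays Local

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models can turn schedules, logs and operator messages into disturbance forecasts for model predictive control (MPC). In a network, this text arises at many sites, and its features are too large to pool at every control step. Gradient tuning of the forecasters needs no pooling but has regret of order $\sqrt T$, while known methods with logarithmic regret use the correlations among all features. This paper determines how much communication is needed to compete with the best centralized MPC that reads every site's context. For last layers with $p$ parameters in total, we give a protocol with regret $O(\min\{\sqrt T,\ p\log(e+T/p^2)\})$. This is optimal even with unlimited communication, yet each site sends only a constant number of scalars per step and does essentially the arithmetic of a gradient update. The guarantee holds for arbitrary bounded disturbances and time-varying smooth, strongly convex costs, and it adapts to the effective dimension of the features. Beyond last layers, keeping context local has a price. If each site chooses among $M$ arbitrary forecasters and sends $b$ bits per step, with $b$ at least logarithmic, the minimax regret is $\min\{\sqrt T,\ 1+\sqrt{M/b}\}$ up to logarithmic factors.

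## I. Introduction

A campus microgrid couples buildings, computing clusters and storage units through one energy balance. Much of what is known about tomorrow's load is written down locally, in job queues, maintenance notices and shift notes. These sources have to be interpreted jointly. When a computing job moves from one building to another, both logs announce a large change in load, and the two changes nearly cancel.

Wu, Ai, Bartels and Li [1] introduced InstructMPC to bring such text into the control loop. A large language model (LLM) produces features, a last layer maps them to forecasts, and online gradient steps tune that layer against the control cost. They prove regret $O(\sqrt{T\log T})$ for a single controller. They close by asking how several local controllers, each with its own context-aware predictor, could coordinate.

Gradient tuning splits across sites at no cost. Each site reports its share of the forecast and updates its own parameters from the common error. The difficulty is to learn faster than $\sqrt T$. Fast rates rely on the joint covariance of all features, which no site holds. Sending $p$ features per step is impractical, and synchronizing a Newton-type method only every $p$ steps multiplies its regret bound by $p$.

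We show that this loss can be avoided for last layers. Our protocol, ProbeMPC, synchronizes slowly. Between synchronizations it tunes one scalar gain along one random direction, and in expectation this recovers the whole cost of using stale parameters.

*a) Online learning for predictive control.* MPC with given predictions is analyzed in [2], and [3] tunes language-based cost previews. Foster and Simchowitz [4] and Simchowitz [5] obtain polylogarithmic regret under adversarial disturbances. Their algorithms are centralized and build on second-order online learning [6], [7], which takes order $p^2$ operations per step. Sketching reduces that work, but the work per step still grows with the size of the sketch [8], [9].

*b) Learning with distributed information.* Multi-agent online control has regret $\tilde O(\sqrt T)$ [10]. Logarithmic regret is known for decentralized exp-concave optimization [11] and for strongly convex optimization with compressed messages [12], where the regret is inversely proportional to the compression ratio. In both, agents hold different losses over a common parameter. Here they hold different features of one loss. For that setting, collaborative prediction [13] gives dimension-free communication with regret polynomial in $T$.

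This paper makes three contributions.

1. **Centralized Regret with Local Context.** For last layers, ProbeMPC attains the log-determinant regret bound of pooled second-order learning with $O(1)$ scalars per site per step (Theorem IV.1). Its arithmetic per step is linear in the number of parameters, plus $O(\log T)$. We know of no earlier algorithm with this regret and running time, even for centralized online least squares.
2. **Optimality.** For every plant, the worst-case regret and the bandwidth are optimal up to constant factors (Theorem IV.2).
3. **The Regret–Bandwidth Trade-off for General Forecasters.** For libraries of arbitrary local forecasters, we determine the minimax regret up to logarithmic factors (Theorem IV.3).

## II. Preliminaries and Problem Formulation

### A. Networked Microgrid Model

There are $N$ sites, which share the known plant
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\in[T]:=\{0,\dots,T-1\},$$
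with $T\ge2$. The state $x_t$ collects the storage deviations and $w_t$ is generation minus load. Each site operates some coordinates of the dispatch $u_t\in\mathbb R^m$. The common cost is
$$J=\sum_{t=0}^{T-1}\ell_t(x_t,u_t)+\ell_T(x_T).$$
All sites measure $x_t$, and they learn the function $\ell_t$ after step $t$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $B\neq0$, and $\|w_t\|\le W$ for some $W>0$.

**Assumption 2.** Every $\ell_t$ is convex, has a $\beta_0$-Lipschitz gradient, and satisfies $\|\nabla\ell_t(0)\|\le\beta_0$. For $t<T$ it is $\alpha_0$-strongly convex.

Fix $Q,R\succ0$ and let $P$ be the stabilizing solution of the associated Riccati equation. The *quadratic cost* of [1] is $\ell_t=x^\top Qx+u^\top Ru$ with $\ell_T=x^\top Px$. Assumption 2 also allows a time-varying smooth convex tariff to be added.

### B. MPC with Disturbance Forecasts

Put $S=R+B^\top PB$, $K=S^{-1}B^\top PA$ and $F=A-BK$. There is $\rho\in(0,1)$ with $\|F^j\|=O(\rho^j)$. Given forecasts $\hat w_{\tau|t}$ over any horizon $k\ge1$, the MPC with weights $(Q,R,P)$ applies [2]
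$$u_t=-Kx_t+v_t,\qquad v_t=\sum_{\tau=t}^{\min\{t+k,T\}-1}\Gamma_{\tau-t}\hat w_{\tau|t},\tag{1}$$
where $\Gamma_j=-S^{-1}B^\top(F^\top)^jP$. Any controller can be written as $u_t=-Kx_t+v_t$. We therefore regard the cost as a function $J(v)$ of the feedforward sequence.

### C. Contextual MPC with Local Contexts

At step $t$, the LLM of site $i$ turns the local text into features $d^i_{\tau|t}$. The benchmark is the centralized MPC that uses all of them:
$$\hat w_{\tau|t}=\sum_{i=1}^Ng^i_{\theta^i}(d^i_{\tau|t}),\qquad\theta=(\theta^1,\dots,\theta^N)\in\Theta.$$
An affine layer on the concatenated features has this form. We consider two classes. In both, (1) becomes
$$v_t=X_t\theta=\sum_iX^i_t\theta^i,$$
where only site $i$ knows the matrix $X^i_t$.

- **Last layers.** Each $g^i$ is linear in $\theta^i\in\mathbb R^{p_i}$, with offsets treated as extra coordinates, and $p=\sum_ip_i$. As in [1], the gradient of the forecast and the parameter set are bounded. After rescaling, $\|X_t\|_F\le1$ and $\Theta=\{\|\theta\|\le D\}$ with $D\ge1$.
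- **Libraries.** Each site has $M\ge2$ arbitrary bounded forecasters, such as different prompts or fine-tuned models. The columns of $X^i_t$ are their feedforward terms and have norm at most one. Each $\theta^i$ is a standard basis vector. We set $D=2N$.

**Definition 1.** In a *protocol of bandwidth $b$*, each site broadcasts $b$ bits per step. A bit may depend on the sender's contexts so far, all earlier bits, the measured states, the revealed costs and shared randomness. The dispatch $u_t$ is computed from the public part of this information, so context reaches it only through the broadcasts.

Contexts, disturbances and costs form an *instance*. They are arbitrary but fixed in advance. The regret is
$$\mathrm{Reg}=\mathbb E\,J(v)-\min_{\theta\in\Theta}J\big((X_t\theta)_{t\in[T]}\big).$$

The constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on $A,B,Q,R,W,x_0,\alpha_0,\beta_0$ and $D$. For last layers they are thus independent of $N$, $p$, $k$ and $T$.

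## III. ProbeMPC for Networked Energy Management

### A. Centers and Corrections

The feedforward has two parts: a *center* $\bar v_t$, which is learned slowly, and a *correction* $\delta_t$, which reacts quickly. Let $\Pi_r$ be the projection onto the ball of radius $r$. The sites apply
$$v_t=f_t+\Pi_1(\delta_t),\qquad f_t=\Pi_{2D}(\bar v_t).\tag{2}$$
They obtain their learning signal by simulating the plant under $f$ alone. Let $h=\max\{3,\lceil\log T/\log(1/\rho)\rceil\}$.

**Lemma 1.** *There are constants $0<\alpha\le\beta$ and $\bar r$, and residuals $r_t,r_{t|s}\in\mathbb R^m$ for $s>t$, with the following properties.*

*(a) The residuals depend only on the instance and the centers. All sites know $r_{t|s}$ at step $s$.*

*(b) We have $\|r_t\|\le\bar r$ and $\|r_t-r_{t|s}\|\le\bar r\rho^{s-t}$, and $r_{t|s}=r_t$ for $s\ge t+h$.*

*(c) Under (2), $\|x_t\|\le C$. For every sequence $v'$ with $\|v'_t\|\le D$,*
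$$J(v)-J(v')\le C+\sum_t\Big(\langle r_t,\bar v_t-v'_t\rangle-\alpha\|f_t-v'_t\|^2+\langle r_t,\delta_t\rangle+\beta\|\delta_t\|^2\Big).\tag{3}$$

The proof is in Appendix A.

### B. ProbeMPC Framework

We now describe the protocol for last layers. Time is divided into epochs, and each epoch into blocks $\mathcal B_1,\mathcal B_2,\dots$ of $L$ steps. The first epoch has $L=h$. Each new epoch doubles $L$ and starts afresh. Within an epoch, set
$$\lambda=\max\{m,192\beta/\alpha\}\,L,\qquad G_j=\sum_{t\in\mathcal B_j}X_t^\top r_t.$$

Curvature is recorded in a *ledger*. It consists of a list $\mathcal D$ of pairs $(a,\zeta)\in\mathbb R^p\times\mathbb R$, initially empty, and one open pair $(a^\circ,\zeta^\circ)$, initially zero. Each site stores only its own coordinates of every vector in $\mathbb R^p$.

Let $\mathcal D_j$ be the list after block $j$ has been entered, and define
$$\Lambda_j=\lambda I+\sum_{\mathcal D_j}aa^\top,\qquad
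\Phi_j(\theta)=\sum_{l\le j}G_l^\top\theta+\alpha\lambda\|\theta\|^2+\alpha\sum_{\mathcal D_j}(a^\top\theta-\zeta)^2.$$
For $j\le0$, take $\mathcal D_j$ empty and $G_j=0$.

> **Algorithm 1: ProbeMPC, block $j$ of an epoch**
>
> 1. **Freeze** the parameter $\bar\theta_j=\arg\min_{\mathbb R^p}\Phi_{j-3}$ and the probe
> $$\xi_j=\Lambda_{j-3}^{-1}\Big(\sqrt\lambda\,\epsilon+\sum_{\mathcal D_{j-3}}\epsilon_aa\Big).$$
> Here the entries of $\epsilon\in\{\pm1\}^p$ and the $\epsilon_a$ are fresh independent signs.
>
> 2. **Act.** At step $t$, in position $s\in\{0,\dots,L-1\}$ of the block, site $i$ broadcasts $X^i_t\bar\theta^i_j$ and $X^i_t\xi^i_j$. With $\eta_s=\frac4\alpha(2-s/L)$, apply (2) to
> $$\bar v_t=X_t\bar\theta_j,\qquad\delta_t=-\eta_s\Big(\sum_{t'\in\mathcal B_j,\ t'<t}\langle r_{t'|t},X_{t'}\xi_j\rangle\Big)X_t\xi_j.$$
>
> 3. **Enter** block $j-2$ in the background, if $j\ge3$. Draw $t\in\mathcal B_{j-2}$, $l\in\{1,\dots,m\}$ and a sign, uniformly and independently. Add $\pm\sqrt{Lm}\,(X_t^\top e_l,\ e_l^\top f_t)$ to the open pair. If now $a^{\circ\top}\Lambda_{j-3}^{-1}a^\circ\ge1$, move the open pair to the list and reset it to zero.
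>
> 4. **End** the epoch after this block if the list has $L$ entries.

The ledger combines random-sign sketching [14] with an admission test similar to leverage-score dictionaries [9]. The new element is Step 2 and its analysis. Steps 1 and 3 need only $O(L)$ inner products, which are spread over the $L$ steps of a block. Appendix B gives the implementation and the effect of rounding.

## IV. Theoretical Guarantee

**Definition 2.** The *effective dimension* of an instance is
$$\gamma_T=\min_{\lambda\ge1}\Big\{\lambda+\log\det\Big(I+\lambda^{-1}\sum_tX_t^\top X_t\Big)\Big\}.$$

This is the order of the regret bound for optimally tuned online ridge regression with pooled features and no dynamics [6].

*a) Last layers.* The sites attain this bound in closed loop without pooling their features.

**Theorem IV.1.** *Under Assumptions 1 and 2, on every last-layer instance, Algorithm 1 keeps $\|x_t\|\le C$ and satisfies*
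$$\mathrm{Reg}\le C(\gamma_T+\log T).$$
*Each site broadcasts $O(1)$ numbers of $O(\log(NpT))$ bits per step. Given $X_t^i$ and the sums of the broadcast numbers, site $i$ performs $O(p_i+\log T)$ arithmetic operations per step.*

The proof uses two lemmas, established in Appendix B. Write
$$\|y\|_j^2=y^\top\Lambda_{j-3}^{-1}y,\qquad\varrho_j=\sum_{t\in\mathcal B_j}\operatorname{tr}(X_t\Lambda_{j-3}^{-1}X_t^\top).$$

**Lemma 2.** *Conditionally on all draws made in Step 3 over the whole horizon, every block satisfies*
$$\mathbb E\sum_{t\in\mathcal B_j}\big(\langle r_t,\delta_t\rangle+\beta\|\delta_t\|^2\big)\le-\frac2\alpha\|G_j\|_j^2+C\varrho_j.$$

**Lemma 3.** *Fix $\theta$ and condition on the history at the start of an epoch. Let $\mathcal D$ be its final list, and let sums range over that epoch. Then:*

*(a) $\mathbb E\sum_{\mathcal D}(a^\top\theta-\zeta)^2\le\mathbb E\sum_t\|X_t\theta-f_t\|^2$.*

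*(b) $\mathbb E\sum_j\varrho_j\le182L$.*

*(c) If $L\ge5\gamma_T$, the list reaches $L$ entries with probability at most $e^{-L/5}$.*

*Proof of Theorem IV.1.* Let $\theta$ be the best parameter in hindsight, which is not random. Apply (3) with $v'_t=X_t\theta$ and consider one epoch.

Let $\tilde\Phi_j(y)=\Phi_{j-3}(y)+(G_{j-2}+G_{j-1})^\top y$. This quadratic has Hessian $2\alpha\Lambda_{j-3}$ and minimizer
$$\tilde\theta_j=\bar\theta_j-\tfrac1{2\alpha}\Lambda_{j-3}^{-1}(G_{j-2}+G_{j-1}).$$
Completing the square gives
$$\min_y\{\tilde\Phi_j(y)+G_j^\top y\}=\min\tilde\Phi_j+G_j^\top\tilde\theta_j-\tfrac1{4\alpha}\|G_j\|_j^2.$$
Also $\tilde\Phi_{j+1}(y)\ge\tilde\Phi_j(y)+G_j^\top y$ and $\min\tilde\Phi_1=0$. Summing over $j$, and bounding the last minimum by the value at $\theta$, we obtain
$$\sum_jG_j^\top(\tilde\theta_j-\theta)\le\alpha\lambda D^2+\alpha\sum_{\mathcal D}(a^\top\theta-\zeta)^2+\frac1{4\alpha}\sum_j\|G_j\|_j^2.$$

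The norms $\|\cdot\|_j$ are nonincreasing in $j$. By Cauchy–Schwarz, replacing $\tilde\theta_j$ by $\bar\theta_j$ adds at most $\alpha^{-1}\sum_j\|G_j\|_j^2$. Hence
$$\sum_t\langle r_t,\bar v_t-X_t\theta\rangle\le\alpha\lambda D^2+\alpha\sum_{\mathcal D}(a^\top\theta-\zeta)^2+\frac5{4\alpha}\sum_j\|G_j\|_j^2.\tag{4}$$

The last term of (4) is the cost of stale parameters, and Lemma 2 cancels it in expectation. By Lemma 3(a), the negative term of (3) cancels the middle term. By Lemma 3(b), the epoch therefore contributes at most $\alpha\lambda D^2+CL=O(L)$ in expectation.

The epochs with $L\le\max\{h,10\gamma_T\}$ have block lengths summing to $O(h+\gamma_T)$. By Lemma 3(c), an epoch with a larger $L$ is reached with probability at most $e^{-L/10}$, so these epochs contribute $O(1)$. This proves the regret bound. The state bound is Lemma 1(c), and the resource bounds are verified in Appendix B. ∎

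**Corollary IV.1.** *Algorithm 1 satisfies* $\mathrm{Reg}\le C\min\{\sqrt T,\ p\log(e+T/p^2)\}$.

*Proof.* The matrix $\sum_tX_t^\top X_t$ has trace at most $T$. So the log-determinant in Definition 2 is at most $p\log(1+T/(p\lambda))\le T/\lambda$. Take $\lambda=p$ or $\lambda=\sqrt T$. Both resulting bounds dominate $\log T$ up to a constant. ∎

The theorem can be much stronger than the corollary. If the eigenvalues of $T^{-1}\sum_tX_t^\top X_t$ decay geometrically, the regret is $O(\log^2T)$ however large $p$ is.

The theorem also gives robustness. The state is bounded whatever the LLMs output, and $\Theta$ contains the predictors that ignore any chosen set of sites. Misleading text at those sites costs no more than the regret bound, without any statistical assumption on it.

*b) Optimality.* The next result is proved in Appendix C.

**Theorem IV.2.** *Fix any plant satisfying Assumption 1, with the quadratic cost. For every protocol of bandwidth $b$ there is a last-layer instance with*
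$$\mathrm{Reg}\ge c\min\{\sqrt T,\ p\log(e+T/p^2)\}+c\,T4^{-b}.$$

Thus no amount of communication improves Corollary IV.1. Moreover, even regret $O(\sqrt T)$ requires $b=\Omega(\log T)$. The bandwidth of Algorithm 1 is therefore of optimal order whenever $N$ and $p$ are polynomial in $T$.

*c) Libraries of general forecasters.* Let $\mathrm{Reg}^\star(T,M,b)$ be the smallest worst-case regret of a protocol of bandwidth $b$ on library instances.

**Theorem IV.3.** *Let $N\ge2$ and $b\ge C\log(MT)$. Under Assumptions 1 and 2,*
$$\mathrm{Reg}^\star(T,M,b)\le C\log^4(MT)\,\min\Big\{\sqrt T,\ 1+\sqrt{M/b}\Big\}.$$
*For every plant satisfying Assumption 1, with the quadratic cost,*
$$\mathrm{Reg}^\star(T,M,b)\ge c\,\min\Big\{\sqrt T,\ 1+\sqrt{M/b}\Big\}.$$

The proof is in Appendix D. When $b\ge M$, the regret is polylogarithmic. When $M\ge bT$, no protocol improves on $\sqrt T$. The hard instance is the job migration of Section I: one pair of local forecasters nearly cancels, and neither site can tell from its own data which pair it is.

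## V. Conclusion

For last layers, local context costs only a constant factor in minimax regret, and learning needs the same order of bandwidth as running a known predictor. For general libraries, the regret grows like the square root of the number of forecasters per transmitted bit. This gives a reason to restrict online tuning to the last layer in a networked deployment.

The guarantees are in expectation, for instances fixed in advance, and their constants depend on the parameter radius $D$. They do not cover hard constraints or nonsmooth tariffs. The library protocol enumerates $M^N$ combinations, so it is efficient only for few sites. No experiments are reported.

## Appendix A. Proof of Lemma 1

The closed loop is $x_{t+1}=Fx_t+Bv_t+w_t$ with $\|v_t\|\le2D+1$, so the state is bounded. The dispatch is public, so all sites recover $w_t$ after step $t$. They can therefore simulate the bounded trajectory $z^f_t=(x_t^f,u_t^f)$ that the feedforward $f$ would produce.

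The trajectory is affine in $v$. Its impulse response is $\Psi_0=(0;I)$ and $\Psi_j=(F^{j-1}B;-KF^{j-1}B)$ for $j\ge1$. Viewing $\ell_T$ as a function of $(x,u)$ that ignores $u$, we have
$$\nabla_{v_t}J(f)=\sum_{\tau=t}^T\Psi_{\tau-t}^\top\nabla\ell_\tau(z^f_\tau).$$
For some constant $\bar q$, the norms of the terms with $\tau\ge s$ sum to at most $\bar q\rho^{s-t}$.

Let $q_t$ be the sum of the terms with $\tau<t+h$. Let $n_t=\bar v_t/\|\bar v_t\|$ if $\|\bar v_t\|>2D$, and $n_t=0$ otherwise. Following the constraint reduction of [15], set
$$r_t=q_t+\bar q\,n_t.$$
Obtain $r_{t|s}$ from $r_t$ by dropping the terms with $\tau\ge s$. Then (a) and (b) hold with $\bar r=2\bar q$.

Since $\sum_j\|\Psi_j\|<\infty$, the function $J$ is smooth in $v$, uniformly in $T$. Since $v_t=u_t+Kx_t$, it is also strongly convex. With $\delta'_t=\Pi_1(\delta_t)$ and $\alpha=\alpha_0/(2+2\|K\|^2)$, these properties give
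$$J(v)-J(v')\le\sum_t\big(\langle\nabla_{v_t}J(f),f_t+\delta'_t-v'_t\rangle+C\|\delta_t\|^2-\alpha\|f_t-v'_t\|^2\big).$$

Replacing the gradients by $q_t$ costs at most $T\bar q\rho^h(3D+1)\le C$. Replacing $\delta'_t$ by $\delta_t$ costs at most $\bar q\|\delta_t\|^2$, because $\|\delta'_t-\delta_t\|\le\|\delta_t\|^2$.

Finally, suppose $n_t\ne0$. Then $\bar v_t-f_t$ is a positive multiple of $n_t$, so $\langle r_t,\bar v_t-f_t\rangle\ge0$. Hence
$$\langle r_t,\bar v_t+\delta_t-v'_t\rangle-\langle q_t,f_t+\delta_t-v'_t\rangle\ge\bar q\langle n_t,f_t+\delta_t-v'_t\rangle\ge\bar q(D-\|\delta_t\|)\ge-\bar q\|\delta_t\|^2.$$
If $n_t=0$, the left side is zero. Taking $\beta$ large enough proves (3). ∎

## Appendix B. Remaining Steps for Theorem IV.1

### Proof of Lemma 2

By Lemma 1(a) and induction on time, the centers, residuals, ledgers and epochs are determined by the instance and the draws of Step 3. Conditioning on those draws therefore leaves the probe signs independent and uniform.

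Write $\Lambda=\Lambda_{j-3}$ and $\xi=\xi_j$. The second and fourth moments of random signs give
$$\mathbb E\,\xi\xi^\top=\Lambda^{-1},\qquad\mathbb E(y^\top\xi)^2(z^\top\xi)^2\le3\|y\|_j^2\|z\|_j^2.$$

Index the steps of the block by $s=0,\dots,L'-1$, where $L'\le L$. Define
$$g_s=X_s^\top r_s,\qquad H_s=\sum_{s'<s}g_{s'},\qquad E_s=\sum_{s'<s}X_{s'}^\top(r_{s'|s}-r_{s'}),$$
and let $\sigma_s=\operatorname{tr}(X_s\Lambda^{-1}X_s^\top)\le1/\lambda$. Then $H_{L'}=G_j$ and $\delta_s=-\eta_sX_s\xi\xi^\top(H_s+E_s)$.

Lemma 1(b) gives $\|g_s\|_j\le\bar r\sqrt{\sigma_s}$ and $\|E_s\|_j\le\bar r\sum_{s'<s}\rho^{s-s'}\sqrt{\sigma_{s'}}$. By Young's convolution inequality,
$$\sum_s\big(\|g_s\|_j^2+\|E_s\|_j^2\big)\le C\varrho_j.\tag{5}$$

For the linear term, use
$$2g_s^\top\Lambda^{-1}H_s=\|H_{s+1}\|_j^2-\|H_s\|_j^2-\|g_s\|_j^2$$
and sum by parts. We have $4/\alpha\le\eta_s\le8/\alpha$ and $\eta_{s-1}-\eta_s=4/(\alpha L)$. The terms involving $\|g_s\|_j^2$ and $g_s^\top\Lambda^{-1}E_s$ are bounded by (5). Thus
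$$\mathbb E\sum_s\langle r_s,\delta_s\rangle\le-\frac2\alpha\|G_j\|_j^2-\frac2{\alpha L}\sum_{s<L'}\|H_s\|_j^2+C\varrho_j.$$

For the quadratic term, the fourth-moment bound and the choice of $\lambda$ give
$$\beta\,\mathbb E\|\delta_s\|^2\le3\beta\eta_s^2\sigma_s\|H_s+E_s\|_j^2\le\frac2{\alpha L}\big(\|H_s\|_j^2+\|E_s\|_j^2\big).$$
Add the two estimates. The terms in $H_s$ cancel, and (5) bounds those in $E_s$. ∎

### Proof of Lemma 3

We allow an error of $1/2$ in the test of Step 3. Since $\lambda\ge Lm$, each increment of $a^\circ$ has $\Lambda^{-1}$-norm at most one. So the tested value is always at most $(\sqrt{3/2}+1)^2<5$, and it is at least $1/2$ when a pair is admitted. In particular $\Lambda_j\preceq6\Lambda_{j-1}$.

Count block $j$ as entered once block $j+2$ begins. Whether this happens is determined before its draw, and at most two blocks of an epoch are never entered. Put $Z_j=\sum_{t\in\mathcal B_j}X_t^\top X_t$. Given the past, the increment for block $j$ has mean zero, and its vector part has second moment $Z_j$.

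(a) Sum $(a^\top\theta-\zeta)^2$ over the list and the open pair. Entering block $j$ raises this sum by $\sum_{t\in\mathcal B_j}\|X_t\theta-f_t\|^2$ in conditional expectation. Sum over $j$ and drop the open pair.

(b) Add the values that the listed pairs had on admission to the current value $a^{\circ\top}\Lambda^{-1}a^\circ$.This sum never exceeds $5L$. Entering block $j$ raises it in conditional expectation by $\operatorname{tr}(Z_j\Lambda_{j-1}^{-1})\ge\varrho_j/36$. Each block that is not entered has $\varrho_j\le L/\lambda\le1$. Hence $\mathbb E\sum_j\varrho_j\le180L+2$.

(c) Let $Z_{>j}$ be the sum of $X_t^\top X_t$ over all steps after block $j$. After entering that block, put
$$Y_j=\det(\Lambda_j+a^\circ a^{\circ\top}+Z_{>j}).$$
Moving the open pair to the list does not change this matrix. Let $\Omega=\Lambda_{j-1}+Z_{>j}$, and let $a$ be the open vector before the draw. Then
$$\mathbb E[Y_j\mid\text{past}]=\det\Omega\,\big(1+\operatorname{tr}\Omega^{-1}(aa^\top+Z_j)\big)\le\det(\Omega+aa^\top+Z_j)=Y_{j-1}.$$

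If $L\ge5\gamma_T$, then $\lambda$ exceeds the minimizer in Definition 2, so $Y_0\le\lambda^pe^{L/5}$. Each admission multiplies $\det\Lambda$ by at least $3/2$, so a full list forces $Y_j\ge\lambda^p(3/2)^L$. Markov's inequality and $\log(3/2)>2/5$ complete the proof. ∎

### Bandwidth and arithmetic

By the Sherman–Morrison formula, the sites can store $\Lambda^{-1}$ as $\lambda^{-1}I-\sum_lz_lz_l^\top$, with at most $L$ terms. Admitting $a$ adds the term with
$$z=\Lambda^{-1}a\big/\sqrt{1+a^\top\Lambda^{-1}a}.$$
Each site holds its own coordinates of the $z_l$. To apply $\Lambda^{-1}$ to a distributed vector, site $i$ broadcasts at most $L$ partial inner products and performs $O(Lp_i)$ operations.

The background work in block $j$ has three phases:

1. Compute $\Lambda_{j-3}^{-1}a^\circ$.
2. Evaluate the test.
3. Apply $\Lambda_{j-2}^{-1}$ to two vectors, to obtain $\xi_{j+1}$ and
$$\bar\theta_{j+1}=\Lambda_{j-2}^{-1}\Big(\sum_{\mathcal D_{j-2}}\zeta a-\frac1{2\alpha}\sum_{l\le j-2}G_l\Big).$$

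The residuals in $G_{j-2}$ are complete because $L\ge h$. Giving each phase $\lfloor L/3\rfloor$ steps costs $O(1)$ broadcast numbers and $O(p_i)$ operations per step. Step 2 adds $2m$ numbers and $O(p_i)$ operations. Updating the last $h$ residuals and the scalar sum in Step 2 takes $O(h)$ operations and one evaluation of a cost gradient.

### Rounding

Round every broadcast number to a multiple of $\varepsilon$. All quantities above, including $\|\Lambda\|$, are bounded by a fixed polynomial in $NpT$, and $\Lambda\succeq I$.

Let $\Sigma$ be the stored approximation of $\Lambda^{-1}$. As long as $\|\Sigma^{-1}-\Lambda\|\le1/2$, a rounded update returns $(\Sigma^{-1}+aa^\top)^{-1}$ up to an error of $\varepsilon\operatorname{poly}(NpT)$. It therefore increases $\|\Sigma^{-1}-\Lambda\|$ by at most $\varepsilon\operatorname{poly}(NpT)$, and these errors add over at most $L$ updates.

Take $\varepsilon=(NpT)^{-C}$. Then every test is accurate to $1/2$. Also, the terms of (3) are within $1/T$ of the values they take when $\bar v_t$ and $\delta_t$ are computed exactly from the ledger and residuals actually kept. The ledger uses the actual $f_t$ and $r_t$, and it still does not depend on the probes. Hence (4) and Lemmas 2 and 3 apply to those exact values, and rounding adds $O(1)$ to the regret. ∎

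## Appendix C. Proof of Theorem IV.2

We first give a reduction, which is also used in Appendix D.

For the quadratic cost and a fixed disturbance sequence, the optimal cost-to-go is $x^\top Px$ plus an affine function. The Bellman objective is quadratic in $v_t$, with Hessian $2S$ and minimizer $v_t^\star=\sum_{\tau=t}^{T-1}\Gamma_{\tau-t}w_\tau$. Telescoping gives the standard identity [4]
$$J(v)-\min J=\sum_t\|v_t-v_t^\star\|_S^2.$$

Since $B\ne0$, we can fix $\bar w$ with $\|\bar w\|\le W$ and $0<\|\Gamma_0\bar w\|\le1$. We use random instances with $w_t=y_t\bar w$ and $|y_t|\le1$. Some parameter $\theta^\dagger$ forecasts $\hat w_{t|t}=\mu_t\bar w$, and all forecasts for later times are zero.

Let $\mathcal F_t$ be generated by $\theta^\dagger$, the protocol's randomness, the contexts up to step $t$, and $y_0,\dots,y_{t-1}$. Each of our instances satisfies
$$\mathbb E[y_t\mid\mathcal F_t]=\mu_t,\qquad\mathbb E[y_\tau\mid\mathcal F_t]=0\quad(\tau>t).$$
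Then $\mathbb E[v_t^\star\mid\mathcal F_t]=\mu_t\Gamma_0\bar w$, which is the feedforward of $\theta^\dagger$.

Let $\hat\mu_t$ be the coefficient of the $S$-orthogonal projection of $v_t$ onto $\Gamma_0\bar w$, clipped to $[-1,1]$. Averaging over the instance gives
$$\mathbb E\,\mathrm{Reg}\ge\sum_t\mathbb E\|v_t-\mu_t\Gamma_0\bar w\|_S^2\ge c\sum_t\mathbb E(\hat\mu_t-\mu_t)^2.\tag{6}$$
Some realization of the instance has at least this regret. It suffices to obtain the two terms of the theorem separately.

*The first term.* Let $p'=\min\{p,\lfloor\sqrt T\rfloor\}$. Draw the first $p'$ coordinates of $\theta^\dagger$ independently, with density proportional to $\cos^2(\pi\sqrt{p'}\,z)$ on $|z|\le1/(2\sqrt{p'})$. Set the others to zero.

Let $j(t)$ cycle through these $p'$ coordinates, and let $\epsilon_t$ be a fresh sign revealed at step $t$. Put $X_t=\epsilon_t\Gamma_0\bar w\,e_{j(t)}^\top$. Draw $y_t\in\{\pm1\}$ with mean $\mu_t=\epsilon_t\theta^\dagger_{j(t)}$.

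The van Trees inequality [16] bounds the Bayes squared error from below by the reciprocal of the prior's Fisher information plus the sample's mean Fisher information. Here the prior contributes $4\pi^2p'$. The at most $t/p'$ earlier observations of coordinate $j(t)$ contribute at most $4/3$ each. So, even if all contexts are public,
$$\sum_t\mathbb E(\hat\mu_t-\mu_t)^2\ge\sum_t\frac{p'}{4\pi^2(t+p'^2)}\ge\frac{p'}{4\pi^2}\log\Big(1+\frac T{p'^2}\Big).$$

*The second term.* Let the $y_t=\mu_t$ be independent and uniform on $[-1,1]$. Only site 1 observes $\mu_t$ at step $t$, through $X_t=\mu_t\Gamma_0\bar w\,e_1^\top$, and $\theta^\dagger=e_1$. Given the past and the randomness, $\hat\mu_t$ takes at most $2^b$ values. The best such quantizer of $\mu_t$ has squared error $4^{-b}/3$, and (6) applies. ∎

## Appendix D. Proof of Theorem IV.3

### Upper bound

As in [17], split time into its $h$ residue classes modulo $h$. Within a class, each residual is complete before the next step. Cut each class into blocks of
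$$L=\min\{T,\lceil CM\log^2(MT)/b\rceil\}$$
steps, and assign these blocks alternately to two learners. Each learner transmits its summaries while the other acts. We bound the part of (3) that belongs to one of these $2h$ learners.

All numbers are sent with $O(\log(MT))$ bits. This suffices to keep the rounding error in every estimate below at most $C/T$ per block.

*The center.* In a block, the learner holds a public distribution $\pi$ on $\Theta$, initially uniform, with mean $\bar\theta$. It uses
$$\bar v_t=X_t(\bar\theta+2\phi_t),$$
where site $i$ computes $\phi^i_t$ alone by the following rule, taken from [18].

Let $g^i_t=X_t^{i\top}r_t$ and $\nu_0=1/(2\bar r\sqrt L)$. For $l\le M$, set
$$a_{l,\pm}=\frac1{MT^2}\prod_{s<t}(1\mp\nu_0g^i_{s,l}),\qquad Z_t=1+\sum_l(a_{l,+}+a_{l,-}),\qquad\phi^i_{t,l}=\frac{a_{l,+}-a_{l,-}}{Z_t}.$$
Products and sums over time are restricted to the block. Since $\|\phi^i_t\|_1\le1$, we have $\|\bar v_t\|\le2D$, and so $f_t=\bar v_t$.

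Each step multiplies $Z_t$ by $1-\nu_0\langle g^i_t,\phi^i_t\rangle$. Put $G^i=\sum_tg^i_t$. Using $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, we obtain
$$-\nu_0\sum_t\langle g^i_t,\phi^i_t\rangle\ge\Big(\nu_0\|G^i\|_\infty-\tfrac14-\log(MT^2)\Big)_+-\frac2{T^2}.\tag{7}$$

For this block define
$$\mathcal A(\theta)=\sum_t\langle r_t,f_t-X_t\theta\rangle,\qquad\mathcal Q(\theta)=\sum_t\|f_t-X_t\theta\|^2,\qquad\mathcal S=\mathcal A-\tfrac\alpha2\mathcal Q.$$
The function $a(\theta)=\sum_i\langle G^i,\bar\theta^i-\theta^i\rangle$ has $\pi$-mean zero, and $|a|\le\bar a:=2\sum_i\|G^i\|_\infty$. Summing (7) over the sites gives
$$\mathcal A\le a-(\bar a-\Delta_0)_++C/T,\qquad\Delta_0=C\sqrt L\log(MT).$$

Put $a'=a\min\{1,\Delta_0/\bar a\}$, with $a'=0$ if $\bar a=0$. Then $a-a'\le(\bar a-\Delta_0)_+$, and therefore
$$\mathcal S\le a'+C/T,\qquad|a'|\le\Delta_0,\qquad\mathbb E_\pi a'=0.\tag{8}$$

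*The correction.* Draw one probe $\theta'\sim\pi$ for the block. Sampling a second expert to obtain a fast rate also appears in [19]. The sites report their shares of $X_t\theta'$. Put
$$d_t=X_t\theta'-f_t,\qquad s_t=-\langle r_t,d_t\rangle-\tfrac\alpha4\|d_t\|^2.$$
Here $\|d_t\|\le C$ and $|s_t|\le C\|d_t\|$. So there is a constant $\nu>0$ with $\nu|s_t|\le1/2$ and $\nu s_t^2\le\frac\alpha4\|d_t\|^2$. With $\omega=\alpha/(4\beta)$, use
$$\delta_t=\omega\frac{Y_t}{1+Y_t}d_t,\qquad Y_t=\prod_{t'<t}(1+\nu s_{t'}).$$

Each step multiplies $1+Y_t$ by $1+\nu s_tY_t/(1+Y_t)$. At the end of the block, $\log Y\ge\nu\sum_t(s_t-\nu s_t^2)\ge\nu\mathcal S(\theta')$. Hence
$$\sum_t\big(\langle r_t,\delta_t\rangle+\beta\|\delta_t\|^2\big)\le-\omega\sum_t\frac{Y_ts_t}{1+Y_t}\le-\chi(\mathcal S(\theta')),\tag{9}$$
where $\chi(z)=\frac\omega\nu\log\frac{1+e^{\nu z}}2$.

*The summary.* After the block, site $i$ broadcasts $G^i$. This determines $\mathcal A$ on all of $\Theta$.

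To estimate $\mathcal Q$, the sites draw a fresh shared matrix of independent signs with $O(\log(|\Theta|T))$ rows. After scaling, such a matrix maps the squared norms of any $|\Theta|$ fixed vectors to between $1/2$ and $1$ times their values, except with probability $T^{-3}$ [20]. Each site applies it to each of its $M$ columns, stacked over the block, and broadcasts the results.

By linearity, all sites obtain an estimate $\hat{\mathcal Q}\in[\mathcal Q/2,\mathcal Q]$. The summary has $O(M\log^2(MT))$ bits per site, so it fits in the idle block. If $L=T$, no summary is needed. The score $\hat{\mathcal S}=\mathcal A-\alpha\hat{\mathcal Q}$ satisfies
$$\mathcal A-\alpha\mathcal Q\le\hat{\mathcal S}\le\mathcal S.$$
In a learner's last block we simply define $\hat{\mathcal S}=\mathcal S$.

Choose $\Delta=O(\Delta_0)$ with $\Delta\ge\max\{\Delta_0+C/T,\ 2/\nu\}$, and let $\eta=\omega/(6\Delta)$. The learner's next distribution is proportional to $\pi e^{\eta\hat{\mathcal S}}$.

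*The regret.* Condition on all the sign matrices. This fixes the centers and residuals, and leaves each probe distributed according to its $\pi$. Failures of the sketches contribute $O(1)$ to the regret, so assume there are none.

Let $\psi(z)=(e^{\eta z}-1)/\eta$. Telescoping the normalizers of $\pi$ over the learner's blocks $j$ gives
$$\sum_j\hat{\mathcal S}_j(\theta)\le\eta^{-1}\log|\Theta|+\sum_j\mathbb E_{\pi_j}\psi(\mathcal S_j).$$
Together with (9), the learner's expected part of (3) is at most
$$\eta^{-1}\log|\Theta|+\sum_j\mathbb E_{\pi_j}(\psi-\chi)(\mathcal S_j)+C.\tag{10}$$

The function $\psi-\chi$ is nondecreasing, because $\eta\le\nu$ and
$$\chi'(z)\le\min\{1,e^{\nu z}\}\le e^{\eta z}=\psi'(z).$$
For $|z|\le\Delta$ we have $\psi(z)\le z+\eta z^2$. On the same range, the inequality $\log\cosh y\ge\frac13\min\{y^2,|y|\}$ gives
$$\chi(z)=\frac{\omega z}2+\frac\omega\nu\log\cosh\frac{\nu z}2\ge\frac{\omega z}2+\eta z^2.$$
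So $(\psi-\chi)(z)\le(1-\omega/2)z$ for $|z|\le\Delta$.

By (8), each term of the sum in (10) is therefore at most $C/T$. Summing over the $2h$ learners, with $|\Theta|=M^N$, gives
$$\mathrm{Reg}\le Ch\sqrt L\,\log(MT)\log M.$$
Substituting $L$ proves the upper bound.

### Lower bound

We use (6). The constant term comes from a single step in which $y_0$ is a random sign and one library contains both forecasts $\pm\bar w$. It remains to prove regret $c\sqrt{T_0}$, where
$$T_0=\min\{T,\lfloor M/(100b)\rfloor\},$$
when $T_0$ exceeds an absolute constant. The argument is a rectangle bound in the manner of [21]. See [22] for related bounds on detecting correlations.

*The instance.* Only sites 1 and 2 have context, and all disturbances and forecasts vanish from step $T_0$ on. At step $t<T_0$, site 1 observes signs $U_{t,1},\dots,U_{t,M}$, and its $l$-th forecaster predicts $U_{t,l}\bar w/2$. Site 2 does the same with signs $V_{t,l}$. The $y_t$ are independent uniform signs.

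Under the null law $\mathbb P_0$, all signs are independent and uniform. The law $\mathbb P_1$ changes one uniformly chosen coordinate $l$. Let $\epsilon=1/(10\sqrt{T_0})$. Independently at each step:

- with probability $\epsilon$, set $U_{t,l}=V_{t,l}=y_t$;
- otherwise, let $U_{t,l}=-V_{t,l}$ be a fresh uniform sign.

Under $\mathbb P_1$, (6) applies with $\mu_t=(U_{t,l}+V_{t,l})/2$. Put $\kappa=\mathbb E_1\sum_t\mu_t^2=\sqrt{T_0}/10$.

*The transcripts are close.* Fix $y$ and the protocol's randomness, which have the same law under $\mathbb P_0$ and $\mathbb P_1$. Let $\Xi$ be the transcript of the first $T_0$ steps. It takes at most $2^{2bT_0}$ values, and the pairs $(U,V)$ that produce a given value form a product set.

Let $\varphi_l$ and $\varphi'_l$ be the densities, relative to the uniform law, of the columns $U_{\cdot,l}$ and $V_{\cdot,l}$ given $\Xi$ under $\mathbb P_0$. Let $\mathbb Q$ be the law of the changed pair of columns given $y$. The product structure gives
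$$\frac{\mathbb P_1(\Xi)}{\mathbb P_0(\Xi)}=\frac1M\sum_l\mathbb E_{\mathbb Q}[\varphi_l\varphi'_l]\ge1-\frac1M\sum_l\mathbb E_{\mathbb Q}\big[(1-\varphi_l)_++(1-\varphi'_l)_+\big].$$

Each marginal of $\mathbb Q$ consists of independent signs with means $\epsilon y_t$. By Pinsker's inequality, it is within $\epsilon\sqrt{T_0}=0.1$ of the uniform law in total variation.

Under the uniform law, the mean of $(1-\varphi_l)_+$ is the total variation distance between the conditional and unconditional laws of $U_{\cdot,l}$. The columns are independent under $\mathbb P_0$, so
$$\sum_lI(U_{\cdot,l};\Xi)\le2bT_0\log2.$$
By the inequalities of Pinsker and Jensen, this distance, averaged over $l$ and $\Xi$, is at most $\sqrt{bT_0/M}\le0.1$. The same holds for $V$.

Hence $\mathbb E_0(1-\mathbb P_1(\Xi)/\mathbb P_0(\Xi))_+\le0.4$. The two laws of the transcript, $y$ and the randomness are thus within $0.4$ in total variation.

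*Low regret would separate them.* The statistic
$$Z=\sum_{t<T_0}(2\hat\mu_ty_t-\hat\mu_t^2)$$
is a function of these three quantities. Under $\mathbb P_0$, each $y_t$ is independent of everything known at step $t$. Since $\cosh z\le e^{z^2/2}$, we have $\mathbb E_0e^{Z/2}\le1$, and so
$$\mathbb P_0(Z\ge\kappa/4)\le e^{-\kappa/8}.$$

Suppose that $\mathbb E_1\sum_t(\hat\mu_t-\mu_t)^2\le\kappa/40$, and write
$$Z=\sum_t\mu_t^2-\sum_t(\hat\mu_t-\mu_t)^2+2\sum_t\hat\mu_t(y_t-\mu_t).$$
Under $\mathbb P_1$, the three terms are controlled as follows.

- The first is binomial with mean $\kappa$. It falls below $3\kappa/4$ with probability at most $16/\kappa$.
- The second sum exceeds $\kappa/4$ with probability at most $0.1$.
- The third is a martingale with variance at most $4\,\mathbb E_1\sum_t\hat\mu_t^2\le9\kappa$. It falls below $-\kappa/4$ with probability at most $144/\kappa$.

Thus $\mathbb P_1(Z\ge\kappa/4)\ge0.9-160/\kappa$. For $\kappa\ge400$, this contradicts the total variation bound. Therefore $\mathbb E_1\sum_t(\hat\mu_t-\mu_t)^2>\kappa/40$, and (6) gives regret at least $c\sqrt{T_0}$. ∎
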